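# The Price of Dependent Selection in Tests of Model Incompleteness with Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of model incompleteness compare a null model that predicts one outcome with alternatives in which an unknown mechanism selects among several. For a simple null, dependence of the selection across units is known to cost no power. We find the worst-case cost when the null has $d$ nuisance parameters. We assume a finite outcome space, a smooth and identified null model with probabilities bounded away from zero, and local alternatives. Let $r_n$ be the largest probability of a multiple prediction, and let $\rho_n$ be the distance between the hypotheses in standard errors. If $nr_n^4\to0$, dependence is asymptotically free, and the best power guarantee at level $\alpha$ is $\Phi(\rho_n-z_\alpha)+o(1)$. If $nr_n^4\to\infty$, its worst case over models is $\min\{1,\alpha/\Phi(b_n-\rho_n)\}+o(1)$, where $b_n^2=(d/2)\log(nr_n^4)$. An alternative can therefore be detectable with probability tending to one under independent selection and undetectable under dependent selection. This occurs in a fixed ideal-point probit, where we find the sharp detection boundary. It also occurs, for specially constructed covariates, in a two-period dynamic probit.

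## 1 Introduction

Many structural models of discrete choice predict a set of outcomes. The observed outcome satisfies

$$Y\in G(U|X;\theta),$$

and the theory does not say which element is realized. Chen and Kaido (2022) point out that important hypotheses, such as the absence of strategic interaction or of state dependence, make $G$ single-valued. Writing $\theta=(\beta,\delta)$, they propose a score test of $\beta=\beta_0$ that treats $\delta$ as a nuisance parameter. The test is meant to detect local departures whatever the selection mechanism, and their sampling model lets that mechanism be dependent across units. Their asymptotic theorems concern size and the estimation of $\delta$.

This paper asks how much power any such test can guarantee. When $\delta$ is known, Kaido and Zhang (2019) show that the least favorable distribution is a product measure, so dependence costs nothing. With unknown $\delta$, we show that this conclusion survives asymptotically up to a sharp threshold and can fail completely beyond it.

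The reason is that selection can make the data resemble the null model at many values of $\delta$, each time leaving a small discrepancy. Under independent selection, the imitated value is fixed before the sampling noise is drawn. The researcher can estimate it and examine the corresponding discrepancy. A dependent mechanism can observe the noise first and imitate a value whose discrepancy the noise happens to cover.

We work with finitely many outcomes, a regular null model with $\delta\in\mathbb R^d$, and alternatives whose choice probabilities approach the null uniformly at rate $o((\log n)^{-1/2})$. Let $r_n$ be the largest probability that a unit has several predicted outcomes. Let $\rho_n$ be the distance between the hypotheses in standard errors. We obtain three results.

1. Under independent selection, the best power guarantee is $\Phi(\rho_n-z_\alpha)+o(1)$. The same holds under unrestricted selection if $nr_n^4\to0$.
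2. If $nr_n^4\to\infty$, one can guarantee power
$$\min\Big\{1,\frac{\alpha}{\Phi(b_n-\rho_n)}\Big\}-o(1),\qquad b_n=\sqrt{\tfrac d2\log(nr_n^4)}.$$
For every $d$ and every such $r_n=o((\log n)^{-1/2})$, there is a sequence of models in which no test does better.
3. The loss appears in familiar specifications. In an ideal-point probit, dependence moves the detection boundary from $n^{-2/5}$ to $(\log n/n)^{2/5}$. In Chen and Kaido's dynamic panel example, with a small known variance of the individual effect and covariates constructed for each $n$, it lowers the limiting guarantee from one to $\alpha$.

The impossibility results cover all tests, including those that know the alternative. The tests attaining our bounds are tailored to the alternative, so they serve as benchmarks.

### 1.1 Relation to the Literature

Epstein, Kaido and Seo (2016) developed inference for incomplete models with unrestricted dependence in selection. The closest result to ours is the product theorem of Kaido and Zhang (2019), which builds on Huber and Strassen (1973). They also treat nuisance parameters through weighted averages of power guarantees. Li and Henry (2022) and Kaido and Zhang (2025) give procedures that are valid in finite samples under dependent selection. Simulations in this literature show that particular tests calibrated under independence can fail. To our knowledge, it has not been shown that dependence lowers the local power available to every test.

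A related distinction arises between adaptive and oblivious contamination. The two are comparable for binary hypotheses (Vallinayagam, Pensia and Jog, 2026) and polynomially related on finite domains (Blanc and Valiant, 2024). Canonne et al. (2023) separate them in high-dimensional Gaussian mean testing. Here the dimension is fixed, the structural model determines what the mechanism may do, and we obtain exact limiting power.

Our tests combine the covering method of Le Cam (1973) and Birgé (1983), the pairwise comparisons of Yatracos (1985), and the nuisance confidence sets of Berger and Boos (1994). Our lower bound uses selection to force a search over nuisance values of the kind studied by Davies (1977). Its resampling step resembles the likelihood encoder of Song, Cuff and Poor (2016). The threshold $\sqrt{2\log N}$ for a search over $N$ signals, and the truncated second-moment argument, are classical (Ingster and Suslina, 2003). Logarithmic factors also appear in tests of conditional moment inequalities (Armstrong, 2018), where the location of a violation is unknown. In our setting, independent selection reveals the location.

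## 2 Set-up

The outcome lies in a fixed finite set $\mathcal Y$. We condition on the covariates $x_1,\dots,x_n$, and the latent variables $U_1,\dots,U_n$ are independent. The covariates and the model may depend on $n$.

An *array* is a collection $u=(u_i(y))_{i\le n,\,y\in\mathcal Y}$. If each $u_i$ is a probability mass function, $P_u$ denotes the product law on $\mathcal Y^n$. Under the null hypothesis $\beta=\beta_0$, the model is complete. Each $\delta\in\Theta_\delta\subset\mathbb R^d$ then gives one array $p_\delta$ of choice probabilities, and we write $P_\delta=P_{p_\delta}$.

Fix an alternative $\theta_n=(\beta_n,\delta_n)$ with $\delta_n\in\Theta_\delta$. Let $G_i=G(U_i|x_i;\theta_n)$ be the nonempty predicted sets. We use two descriptions of what they permit.

- $\mathcal Q_n$ is the set of all laws of $(Y_1,\dots,Y_n)$ obtained by selecting $Y_i\in G_i$. The selection may be randomized and may depend on all of $U_1,\dots,U_n$. This is the set used by Chen and Kaido.
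- $\mathfrak q_n$ is the compact convex set of arrays $q$ such that each $q_i$ is the mass function of a randomized selection of $G_i$. The laws $P_q$, $q\in\mathfrak q_n$, describe independent, possibly heterogeneous, selection.

We measure the degree of incompleteness by

$$r_n=\max_{i\le n}\Pr(|G_i|>1).$$

### 2.1 Motivating examples

Examples 1 and 3 are taken from Chen and Kaido (2022). All three models are complete at $\beta_0=0$.

**Example 1** (Entry Games). Player $j\in\{1,2\}$ enters when $x^{(j)\prime}\delta^{(j)}+\beta^{(j)}y^{(-j)}+U^{(j)}\ge0$. Here $\beta^{(j)}\le0$, and the shocks are independent standard normal. The prediction is the set of pure-strategy equilibria.

**Example 2** (Ideal-Point Models). A consumer buys a product located near $x_i$ according to

$$Y_i=1\big\{U_i\le-\beta^{(2)}-(x_i+\beta^{(1)}S_i-\delta)^2\big\}\quad\text{for some }S_i\in[-1,1],$$

where $U_i\sim N(0,1)$. The ideal point is $\delta$, and $\beta^{(2)}\ge0$ is a purchase cost. The perceived location may differ from the recorded one by at most $\beta^{(1)}\ge0$.

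**Example 3** (Dynamic Panel Probit Models). For $t=1,2$,

$$Y_{it}=1\{x_{it}'\delta+\beta Y_{i,t-1}+\gamma A_i+\epsilon_{it}\ge0\}.$$

The variables $A_i,\epsilon_{i1},\epsilon_{i2}$ are independent standard normal, $\beta\ge0$, and we take $\gamma\ge0$ as known. The initial condition $Y_{i0}\in\{0,1\}$ is unobserved and unrestricted.

## 3 Testing Hypotheses

Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A test $\phi:\mathcal Y^n\to[0,1]$ has level $\alpha$ if $\sup_\delta E_{P_\delta}\phi\le\alpha$. Taking suprema over such tests, define

$$\pi_n=\sup_\phi\inf_{Q\in\mathcal Q_n}E_Q\phi,\qquad \pi_n^{\rm ind}=\sup_\phi\inf_{q\in\mathfrak q_n}E_{P_q}\phi .$$

These are the best power guarantees under unrestricted and independent selection. They satisfy $\alpha\le\pi_n\le\pi_n^{\rm ind}$.

### 3.1 Distance between the Hypotheses

The dimension $d$ and the positive constants $c,C$ do not depend on $n$.

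**Assumption 1.** *$\Theta_\delta$ is compact and convex with diameter at most $C$. For all $i,y$ and $\delta,\delta'\in\Theta_\delta$:*

*(i) $p_{\delta,i}(y)\ge c$;*

*(ii) $\delta\mapsto p_{\delta,i}(y)$ is twice continuously differentiable, with first and second derivatives bounded by $C$;*

*(iii) $n^{-1}\sum_{i,y}(p_{\delta,i}(y)-p_{\delta',i}(y))^2\ge c|\delta-\delta'|^2$.*

**Assumption 2.** *With $w=p_{\delta_n}$, the quantity $\varepsilon_n=\max_{q\in\mathfrak q_n}\max_{i,y}|q_i(y)-w_i(y)|$ satisfies $\varepsilon_n\sqrt{\log n}\to0$.*

Assumption 2 needs no differentiability in $\beta$. It admits alternatives much larger than $n^{-1/2}$, which matter when selection and a change in $\delta$ can hide most of the effect of $\beta$. It excludes Chen and Kaido's triangular example, where the probability of a multiple prediction does not vanish as $\beta\to0$.

For arrays $u,v$, let $\langle u,v\rangle=\sum_{i,y}u_i(y)v_i(y)/w_i(y)$, with norm $\|\cdot\|$. Define

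$$\rho_n=\min_{\delta\in\Theta_\delta,\ q\in\mathfrak q_n}\|p_\delta-q\|.$$

Chen and Kaido's least favorable model holds $\delta$ equal under the two hypotheses. In $\rho_n$, the null value of $\delta$ and the selection are chosen together.

### 3.2 Asymptotic Properties

The first result identifies a range in which dependence is free.

**Theorem 3.1.** *Under Assumptions 1–2,*

$$\pi_n^{\rm ind}=\Phi(\rho_n-z_\alpha)+o(1).$$

*If also $nr_n^4\to0$, then $\pi_n=\Phi(\rho_n-z_\alpha)+o(1)$.*

The exponent comes from curvature. On a cube of side $\ell$ in $\Theta_\delta$, the null family is convex up to an error of order $\sqrt n\,\ell^2$. A single linear statistic therefore suffices on a cube of side $o(n^{-1/4})$. Selection can move the apparent value of $\delta$ by about $r_n$, which gives it access to roughly $(n^{1/4}r_n)^d$ such cubes.

The main result describes what happens when this number diverges. Define

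$$b_n=\sqrt{\tfrac d2\log(nr_n^4)},\qquad \Psi_\alpha(t)=\min\Big\{1,\frac{\alpha}{\Phi(-t)}\Big\},$$

with $\Psi_\alpha(-\infty)=\alpha$ and $\Psi_\alpha(\infty)=1$.

**Theorem 3.2.** *(i) Under Assumptions 1–2, if $nr_n^4\to\infty$, then*

$$\pi_n\ge\Psi_\alpha(\rho_n-b_n)-o(1).$$

*(ii) Fix $d\ge1$ and a positive sequence $r_n$ with $nr_n^4\to\infty$ and $r_n\sqrt{\log n}\to0$. Let $\sigma_n>0$ be bounded away from zero, with $\sigma_n-b_n$ bounded above. There is a sequence of binary choice models with this $d$ and this $r_n$ that satisfies Assumptions 1–2, has $\rho_n=\sigma_n+o(1)$, and has*

$$\pi_n=\Psi_\alpha(\rho_n-b_n)+o(1)\quad\text{for every }\alpha\in(0,1).$$

Taking $\sigma_n=b_n/2$ gives $\pi_n^{\rm ind}\to1$ and $\pi_n\to\alpha$. Thus the threshold $n^{-1/4}$ in Theorem 3.1 cannot be raised by any diverging factor. The mechanism that proves part (ii) needs little information: it uses one common random draw and the observed outcomes of units whose prediction is unique.

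### 3.3 The Examples Revisited

In Examples 1 and 3, suppose the covariates are bounded, their sample second-moment matrices have eigenvalues bounded away from zero, and $\Theta_\delta$ is a fixed compact convex set. Assumption 1 then holds. Also $\varepsilon_n=O(|\beta_n|)$, because the prediction changes only when a shock is within $|\beta_n|$ of its threshold.

In the entry game, $r_n=O(|\beta_n|^2)$, so dependence is free whenever $|\beta_n|=o(n^{-1/8})$. In the panel model, $r_n=O(\beta_n)$, so it is free whenever $\beta_n=o(n^{-1/4})$. Both ranges include the usual root-$n$ alternatives.

The models in Theorem 3.2(ii) vary with $n$. The next result gives the same power curve, with its own threshold, in one fixed analytic model.

**Proposition 3.1.** *In Example 2, let $\Theta_\delta=[-1/2,1/2]$. Suppose $x_i\in[-1,1]$ and their empirical distribution function is uniformly within $n^{-2/5}$ of the uniform one. Take $\delta_n=0$ and $\beta_n^{(1)}=n^{-\nu}$ with $0<\nu<1/5$. Suppose*

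$$\sigma_n=\Big\{\frac{16}{15\pi}\,n\,(\beta_n^{(2)})^{5/2}\Big\}^{1/2}$$

*is bounded away from zero and is $O(\log n)$. Then*

$$\pi_n^{\rm ind}=\Phi(\sigma_n-z_\alpha)+o(1),\qquad \pi_n=\Psi_\alpha\Big(\sigma_n-\sqrt{(2/5-2\nu)\log n}\Big)+o(1).$$

An i.i.d. uniform sample meets the covariate condition with probability tending to one. Under independent selection, costs of order $n^{-2/5}$ can be detected with nontrivial power. Under unrestricted selection, the boundary is

$$\beta_n^{(2)}\sim\Big\{\frac{3\pi(1-5\nu)}{8}\,\frac{\log n}{n}\Big\}^{2/5}.$$

An index that is linear in $\delta$ does not prevent the loss.

**Proposition 3.2.** *In Example 3, fix a sufficiently small $\gamma\ge0$. Let $\Theta_\delta=[-2,2]^3$, $\delta_n=(0,0,1)$, and $\beta_n=n^{-\nu}$ with $0<\nu<1/8$. There are uniformly bounded covariates, depending on $n$, such that Assumptions 1–2 hold and, for every $\alpha\in(0,1)$,*

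$$\pi_n^{\rm ind}\to1,\qquad\pi_n\to\alpha.$$

### 3.4 Inference on Parameters

The separation also limits confidence sets, even when the data come from the complete model.

**Corollary 3.1.** *Suppose $\pi_n^{\rm ind}\to1$ and $\pi_n\to\alpha$ at every level $\alpha$, as in Proposition 3.2.*

*(i) Every confidence set $CS_n$ with $\inf_{Q\in\mathcal Q_n}Q(\theta_n\in CS_n)\ge1-\alpha$ satisfies $\liminf_n\sup_\delta P_\delta(\theta_n\in CS_n)\ge1-\alpha$.*

*(ii) There is a test of $\theta=\theta_n$ whose size under independent selection tends to zero and whose power tends to one uniformly over $\{P_\delta\}$.*

## 4 Concluding Remarks

For regular complete nulls and local alternatives, dependent selection is asymptotically harmless when multiple predictions have probability $o(n^{-1/4})$. Above that scale, the worst-case separation needed for detection is $\sqrt{(d/2)\log(nr_n^4)}$ standard errors.

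We have not determined the power function at the critical scale $r_n\asymp n^{-1/4}$. We also do not know whether the panel model shows a loss for $\beta_n$ between $n^{-1/4}$ and $n^{-1/8}$.

## A Notation and Preliminaries

Constants $c,C$ may change between lines, and all statements are for large $n$. To prove an inequality with an $o(1)$ term, we may pass to subsequences along which the relevant quantities converge in $[-\infty,\infty]$.

Let $|u|_\infty=\max_{i,y}|u_i(y)|$, and let $\mathbf Y$ be the array of indicators $1\{Y_i=y\}$. Assumption 1 gives

$$c\sqrt n|\delta-\delta'|\le\|p_\delta-p_{\delta'}\|\le C\sqrt n|\delta-\delta'|,\qquad\|u\|\le C\sqrt n|u|_\infty.\tag{A.1}$$

Every $q\in\mathfrak q_n$ has $q_i(y)-\Pr(G_i=\{y\})\in[0,r_n]$. Hence

$$\Delta_n:=\max_{q,q'\in\mathfrak q_n}\|q-q'\|\le C\sqrt n\min(r_n,\varepsilon_n).\tag{A.2}$$

Given an array $u$, select from each $G_i$ a minimizer of $u_i(y)/w_i(y)$. This independent selection minimizes $\langle\mathbf Y,u\rangle$ pointwise. Its array $q^u\in\mathfrak q_n$ therefore satisfies

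$$Q(\langle\mathbf Y,u\rangle\le s)\le P_{q^u}(\langle\mathbf Y,u\rangle\le s)\quad\text{for all }Q\in\mathcal Q_n,\ s\in\mathbb R.\tag{A.3}$$

For a closed axis-parallel cube $K$ meeting $\Theta_\delta$, let $M_K$ be the convex hull of $\{p_\delta:\delta\in K\cap\Theta_\delta\}$. Let $\rho_n(\ell)$ be the infimum of $\operatorname{dist}(M_K,\mathfrak q_n)$ over such cubes of side $\ell$. By Taylor's theorem, each entry of a convex combination $\sum_ka_kp_{\delta^k}\in M_K$ is within $C\ell^2$ of the corresponding entry of $p_{\bar\delta}$, where $\bar\delta=\sum_ka_k\delta^k$. Thus

$$\rho_n-C\sqrt n\,\ell^2\le\rho_n(\ell)\le\rho_n.\tag{A.4}$$

Our impossibility results use the following object.

**Definition A.1** (Decoy family). Take $\delta^1,\dots,\delta^N\in\Theta_\delta$ and selections $Y_i^j\in G_i$. Each $Y_i^j$ is a function of $U_i$ and an auxiliary variable $V_i$, where the $V_i$ are independent of each other and of the shocks. Let $q_i^j$ be its mass function, which is positive by Assumptions 1–2. Put

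$$f_{ji}=\frac{p_{\delta^j,i}(Y_i^j)}{q_i^j(Y_i^j)}-1,\qquad v_j^2=\sum_iEf_{ji}^2,\qquad B=\sqrt{2\log N}.$$

These form a *decoy family* if $N\to\infty$, $|f_{ji}|\le\eta$ for some $\eta=o(1/B)$, and $\max_{j\ne k}|\sum_iEf_{ji}f_{ki}|\to0$.

Note that $Ef_{ji}=0$.

## B Details on the Examples

For each model, we check the assumptions, bound the distance, and construct a decoy family.

### B.1 The Models in Theorem 3.2(ii)

Let $\Theta_\delta=[0,1/4]^d$, and let $U_i$ be uniform on $[0,1]$. Set

$$m=\lfloor n/2\rfloor,\qquad a=\sigma_n\sqrt{2/m},\qquad\omega=a^{-1/2}.$$

Split the units $i>m$ into $d$ groups of sizes $n_k\ge\lfloor n/(2d)\rfloor$. The model is

$$
\begin{aligned}
Y_i&=1\{U_i\le\tfrac12+\tfrac a2\sin(\omega x_i'\delta)\}, && i\le m,\\
Y_i&=1\{U_i\le\tfrac12+\delta_k+\beta S_i\}\text{ for some }S_i\in[1,2], && i\text{ in group }k.
\end{aligned}
$$

The null is $\beta=0$, and the alternative is $(\beta,\delta)=(r_n,0)$. With $x_i\in[0,1]^d$, the derivatives are bounded because $a\to0$ and $a\omega^2=1$. The $d$ groups give Assumption 1(iii). Also $w\equiv1/2$, $\varepsilon_n=2r_n$, and the degree of incompleteness is $r_n$.

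Let $\chi(s)=\int_{[0,1]^d}\cos(x's)\,dx$. Then $|\chi(s)|\le2/|s|_\infty$, and $\chi$ vanishes on $2\pi\mathbb Z^d\setminus\{0\}$. Choose the $x_i$ so that

$$\sup_{|s|_\infty\le n}\Big|\frac1m\sum_{i\le m}\cos(x_i's)-\chi(s)\Big|\le m^{-1/3}.\tag{B.1}$$

Independent uniform draws satisfy (B.1) with probability tending to one, by Hoeffding's inequality on a $1/n$-net and Lipschitz continuity in $s$.

*Distance.* We have

$$\operatorname{dist}(p_\delta,\mathfrak q_n)^2=4\sum_kn_k\operatorname{dist}(\delta_k,[r_n,2r_n])^2+a^2\sum_{i\le m}\sin^2(\omega x_i'\delta).$$

Let $R=\omega r_n\asymp\sigma_n^{-1/2}\exp\{b_n^2/(2d)\}$. Since $\sigma_n=O(b_n)$, $R$ grows faster than every power of $b_n$.

If $|\delta|_\infty<r_n/2$, the first sum is at least $cnr_n^2$, which exceeds $\sigma_n^2=O(\log n)$. Otherwise, (B.1) shows that the second sum equals

$$\sigma_n^2\{1+O(R^{-1}+m^{-1/3})\}=\sigma_n^2+o(1).$$

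The first sum vanishes on $[r_n,2r_n]^d$. Hence $\rho_n=\sigma_n+o(1)$.

*Decoys.* Take all points $\delta^j=2\pi j/\omega\in[r_n,2r_n]^d$ with $j\in\mathbb Z^d$. Their number is $N\asymp R^d$. Thus $B^2=b_n^2-d\log\sigma_n+O(1)$, and $B=b_n+o(1)$.

For decoy $j$, choose $S_i=\delta^j_k/r_n$ throughout group $k$. Then $f_{ji}=0$ for $i>m$, while $f_{ji}=a\sin(2\pi j'x_i)(2Y_i-1)$ for $i\le m$. The product formula for sines and (B.1) give

$$\sum_iEf_{ji}f_{j'i}=\sigma_n^2\big(1\{j=j'\}+O(m^{-1/3})\big).$$

This is a decoy family with $\eta=a$ and $\max_jv_j=\sigma_n+o(1)$.

### B.2 Ideal-Point Models

Write $h^2=\beta_n^{(2)}$, so that $cn^{-1/5}\le h\le Cn^{-1/5}(\log n)^{2/5}$. The null probability is $p_{\delta,i}(1)=\Phi(-(x_i-\delta)^2)$. It satisfies

$$|p_{\delta,i}(1)-p_{\delta',i}(1)|\ge c|\delta-\delta'|\,|2x_i-\delta-\delta'|.$$

The sample variance of $x_i$ is bounded away from zero, so Assumption 1 holds. Also $\varepsilon_n=O(n^{-\nu})$ and $r_n\asymp n^{-\nu}$.

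*Distance.* Every $q\in\mathfrak q_n$ has $q_i(1)\le\Phi(-h^2)$. Define the excess

$$k_\delta(x)=\{\Phi(-(x-\delta)^2)-\Phi(-h^2)\}_+=\frac{1+O(h^4)}{\sqrt{2\pi}}\{h^2-(x-\delta)^2\}_+.$$

The function $(h^2-u^2)_+^2$ has integral $16h^5/15$ and total variation $2h^4$. Integration by parts and the covariate condition give, uniformly in $\delta$,

$$4\sum_ik_\delta(x_i)^2=\sigma_n^2\{1+O(n^{-1/5})\}.\tag{B.2}$$

Let $K$ have length $\ell_n=h/(\log n)^2$. Take $\delta\in K\cap\Theta_\delta$, $p\in M_K$ and $q\in\mathfrak q_n$. For each of the $O(nh)$ units with $|x_i-\delta|\le h$,

$$|p_i(1)-q_i(1)|\ge k_\delta(x_i)-Ch\ell_n.$$

Since $1/w_i(0)+1/w_i(1)\ge4$, the triangle inequality and (B.2) yield

$$\rho_n(\ell_n)\ge\sigma_n-o(1)-C\sigma_n\ell_n/h=\sigma_n-o(1).$$

*Decoys.* Let $N=\lfloor n^{-\nu}/(4h)\rfloor$ and $\delta^j=2hj$ for $1\le j\le N$. For decoy $j$, choose $S_i$ so that

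$$x_i+n^{-\nu}S_i=\operatorname{sign}(x_i-\delta^j)\sqrt{\{(x_i-\delta^j)^2-h^2\}_+}.$$

The right side is within $\delta^j+h\le n^{-\nu}$ of $x_i$, so $|S_i|\le1$. This choice gives $q_i^j(1)=p_{\delta^j,i}(1)-k_{\delta^j}(x_i)$.

Hence $|f_{ji}|\le Ch^2$, and $f_{ji}=0$ unless $|x_i-\delta^j|<h$. These sets of units are disjoint across $j$, so we have a decoy family. On the $j$th set, $q_i^j(1)=1/2+O(h^2)$, and (B.2) gives $v_j=\sigma_n+o(1)$ uniformly in $j$.

On the first set, $w_i(1)=1/2+O(h^2)$ as well, so $\rho_n\le\|p_{\delta^1}-q^1\|=\sigma_n+o(1)$. We conclude that $\rho_n$ and $\rho_n(\ell_n)$ both equal $\sigma_n+o(1)$. Moreover, $B$ and $\sqrt{2\log(r_n/\ell_n)}$ both equal $\sqrt{(2/5-2\nu)\log n}+o(1)$.

### B.3 Dynamic Panel Probit Models

#### B.3.1 Sharp restrictions

Write $\beta=\beta_n$. For an index pair $a\in\mathbb R^2$, let $g_a$ be the mass function of $(Y_1,Y_2)$ in the static model.

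Under the alternative, the possible multiple predictions are $\{01,11\}$, $\{00,10\}$ and $\{00,11\}$. Among the coordinates $q(01)$, $q(10)$ and $q(01)+q(11)$, selection within these sets moves only the first, second and third, respectively. A mass function $q$ is therefore attainable exactly when

$$g_{a+(\beta,0)}(01)\le q(01)\le g_a(01),\qquad g_{a+(0,\beta)}(10)\le q(10)\le g_{a+(\beta,\beta)}(10),\tag{B.3}$$

$$m^-\le q(01)+q(11)\le m^+.\tag{B.4}$$

Here $m^-=g_a(01)+g_{a+(0,\beta)}(11)$ and $m^+-m^-=\Pr(G=\{00,11\})\asymp\beta^2$.

Define the positive numbers

$$e_0=\partial_1g_a(10),\quad e_1=\partial_1g_a(11),\quad k_0=\partial_2g_a(01),\quad k_1=\partial_2g_a(11),\quad F=\frac{k_0k_1}{k_0+k_1}.$$

Consider $q=g_{a+\beta z}$. Condition (B.4) reads $z_2\in[z^-,z^+]$, where $z^\pm=k_1/(k_0+k_1)+O(\beta)$ and $z^+-z^-\asymp\beta$. For such $z_2$ and bounded $z_1$, the slacks in (B.3), in order and divided by $\beta$, are up to $O(\beta)$

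$$e_1(1-z_1)+F,\qquad e_1z_1-F,\qquad e_0z_1+F,\qquad e_0(1-z_1)-F.\tag{B.5}$$

We need two facts.

First, $F/e_1<1-F/e_0$ at $a=(2,0)$ and at $a=(2,1)$. When $\gamma=0$, this inequality is equivalent to $J(a_2)<J(a_1)$, where $J=\Phi'/\{\Phi(1-\Phi)\}$. The values $J(0),J(1),J(2)$ are approximately $1.60,1.81,2.43$.

Second, define $H$ near zero by $g_{(H(s),s)}(01)=g_{(2,0)}(01)$. Then $H(0)=2$, $H'(0)=k_0/e_1$, and $H''(0)<0$. When $\gamma=0$, the last claim follows by differentiating $\log\Phi(-H(s))+\log\Phi(s)=\text{const}$ twice and using $(\log\Phi)''<0$.

Both facts persist for small $\gamma$ by continuity.

#### B.3.2 Covariates

Define $h$ by $nh^5/\beta^2=\kappa\log n$, with $\kappa>0$ chosen below. Then $\beta^2/h=\{n^{1-8\nu}/(\kappa\log n)\}^{1/5}\to\infty$. The constants in this subsection and the next do not depend on $\kappa$.

Write unit $i$'s index pair as $\delta_1\xi_i+\delta_2z_i+\delta_3a_i$, with $\xi_i,z_i,a_i\in\mathbb R^2$. At $\delta_n$ it equals $a_i$. Form five groups, each with at least $\lfloor n/5\rfloor$ units.

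The first four groups correspond to $a\in\{(2,0),(2,1)\}$ and a choice of sign. They have $\xi_i=0$ and $z_i=(\zeta,z^\pm)$, where $\zeta$ is the midpoint of $(F/e_1,1-F/e_0)$ and all quantities are evaluated at $a$. By (B.5), their null probabilities are attainable whenever $(\delta_2,\delta_3)=(\beta,1)$.

The fifth group has $a_i=(2,0)$. Let $\tau_i$ be equally spaced over $I=[\beta z^-,\beta z^+]$. Set $\xi_i=(H'(\tau_i),1)$ and $z_{i2}=z^-$, and define $z_{i1}$ by

$$2+\beta z_{i1}=H(\tau_i)+H'(\tau_i)(\beta z^--\tau_i)-h^2.$$

All covariates are bounded. Three of the second-period indices are $z^-\delta_2$, $z^-\delta_2+\delta_3$ and $\delta_1+z^-\delta_2$, with each $z^-$ bounded away from zero. This gives Assumption 1(iii). The remaining conditions follow from boundedness and $\varepsilon_n=O(\beta)$.

#### B.3.3 Distance and decoys

At $\delta(s)=(s-\beta z^-,\beta,1)$, the fifth group has index pairs

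$$\big(H(\tau_i)+H'(\tau_i)(s-\tau_i)-h^2,\ s\big).$$

For $s\in I$, condition (B.4) holds, and the first index is $2+\beta F/e_1+O(\beta^2)$. By (B.5), only the restriction $q(01)\le g_{(2,0)}(01)$ can fail.

Since $H''<0$, for $s$ near zero the excess in this restriction is a factor in $[c,C]$ times $h^2-c_i(s)(s-\tau_i)^2$, with $c_i(s)\in[c,C]$. Thus, for some constants $c_0,C_0>0$, the excess is

- always at most $Ch^2$;
- at least $ch^2$ if $|s-\tau_i|\le c_0h$;
- nonpositive if $|s-\tau_i|\ge C_0h$.

Take any $\delta\in\Theta_\delta$. Put $e(\delta)=|\delta_2-\beta|+|\delta_3-1|$ and $s=\delta_1+\beta z^-$. Among the first four groups, one with $a=(2,0)$ violates (B.4) by at least $c|\delta_2-\beta|$. One with $a=(2,1)$ violates it by at least $c|\delta_3-1|-C|\delta_2-\beta|$. Hence $\operatorname{dist}(p_\delta,\mathfrak q_n)^2\ge cn\,e(\delta)^2$.

Fix a small $c_1>0$. There are three cases.

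- If $e(\delta)\ge c_1h^2$, the squared distance is at least $cnh^4$.
- If $e(\delta)<c_1h^2$ and $\operatorname{dist}(s,I)\ge c_0h/2$, the fifth group violates (B.4) by at least $ch$. The squared distance is at least $cnh^2$.
- Otherwise, at least $cnh/\beta^2$ units have $|s-\tau_i|\le c_0h$. Replacing $\delta(s)$ by $\delta$ changes their probabilities by at most $Cc_1h^2$, so each retains an excess of order $h^2$.

In all cases, $\rho_n^2\ge cnh^5/\beta^2=c\kappa\log n\to\infty$.

For the decoys, take $\delta^j=\delta(s^j)$ with the $s^j\in I$ spaced $3C_0h$ apart, so that $N\asymp\beta^2/h$. Obtain $q_i^j$ from $p_{\delta^j,i}$ by moving any positive excess from outcome $01$ to outcome $11$. The result satisfies (B.3)–(B.4), so a selection realizes it.

Each $f_{ji}$ is $O(h^2)$. For each $j$, it is nonzero for $O(nh/\beta^2)$ units, and these sets of units are disjoint. This is a decoy family with

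$$\max_jv_j^2\le C\kappa\log n,\qquad B^2\sim\tfrac25(1-8\nu)\log n.$$

Choose $\kappa$ small enough that $\max_jv_j\le B/2$.

## C Lemmas and Proofs

Assumptions 1–2 are maintained in the three lemmas below.

### C.1 Localizing the Nuisance Parameter

**Lemma C.1.** *Let $\lambda=\log n$. There are a data-dependent set $\hat D\subset\Theta_\delta$ and nonrandom sets $D_q\subset D\subset\Theta_\delta$, $q\in\mathfrak q_n$, such that*

$$\inf_\delta P_\delta(\delta\in\hat D)\to1,\qquad\inf_{q\in\mathfrak q_n}P_q(\hat D\subset D_q)\to1,\qquad\inf_{Q\in\mathcal Q_n}Q(\hat D\subset D)\to1.$$

*Moreover, $\operatorname{diam}D_q\le C\lambda/\sqrt n$ and $\operatorname{diam}D\le C(r_n+\lambda/\sqrt n)$. Every point of $D$ is within $C(\varepsilon_n+\lambda/\sqrt n)$ of $\delta_n$.*

*Proof.* Take an $n^{-1/2}$-net of $\Theta_\delta$ with at most $Cn^{d/2}$ points. Let $\mathcal U$ be the symmetric set of unit arrays $(p_a-p_b)/\|p_a-p_b\|$ for distinct net points $a,b$. Define the seminorm $|z|_*=\max_{u\in\mathcal U}\langle z,u\rangle$, taken as zero if $\mathcal U$ is empty.

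We have $|z|_*\le\|z\|$, with equality when $z=p_a-p_b$ for net points. Approximating by net points and using (A.1) gives

$$|p_\delta-p_{\delta'}|_*\ge c\sqrt n|\delta-\delta'|-C.\tag{C.1}$$

Fix $q^\circ\in\mathfrak q_n$ and define

$$\hat D=\{\delta:|\mathbf Y-p_\delta|_*\le\lambda\},\quad D_q=\{\delta:|q-p_\delta|_*\le2\lambda\},\quad D=\{\delta:|q^\circ-p_\delta|_*\le2\lambda+\Delta_n\}.$$

Then $D_q\subset D$. The geometric claims follow from (C.1), (A.2) and $\|q^\circ-w\|\le C\sqrt n\varepsilon_n$.

For a unit array $u$, the squared ranges of the terms $u_i(Y_i)/w_i(Y_i)$ sum to at most $C$. Hoeffding's inequality gives, for every product law $P_m$,

$$P_m(\langle\mathbf Y-m,u\rangle\le-\lambda)\le e^{-c\lambda^2}.$$

A union bound yields $P_m(|\mathbf Y-m|_*>\lambda)\le Cn^de^{-c\lambda^2}\to0$. This proves the first two limits.

By (A.3) and $\|q^u-q^\circ\|\le\Delta_n$, every $Q\in\mathcal Q_n$ satisfies $Q(\langle\mathbf Y-q^\circ,u\rangle\le-\lambda-\Delta_n)\le e^{-c\lambda^2}$. Another union bound gives $|\mathbf Y-q^\circ|_*\le\lambda+\Delta_n$ with probability tending to one uniformly in $Q$. This proves the third limit. ∎

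### C.2 Attainable Power

**Lemma C.2.** *Suppose $\ell_n\sqrt n/\log n\to\infty$ and $\ell_n\sqrt{\log n}\to0$. Write $\bar\rho=\rho_n(\ell_n)$.*

*(a) $\pi_n^{\rm ind}\ge\Phi(\bar\rho-z_\alpha)-o(1)$.*

*(b) If $r_n/\ell_n\to0$, the same bound holds for $\pi_n$.*

*(c) If $r_n/\ell_n\to\infty$, then $\pi_n\ge\Psi_\alpha(\bar\rho-\bar B)-o(1)$, where $\bar B=\sqrt{2d\log(r_n/\ell_n)}$.*

*Proof.* If $\bar\rho\to0$, the constant test $\alpha$ suffices. We may therefore assume that $\bar\rho$ is bounded away from zero.

*The statistics.* Tile $\mathbb R^d$ with closed cubes of side $\ell_n$, and shift the tiling uniformly at random, independently of the data. Condition on the shift. All bounds below are uniform in it.

For a cube $K$ meeting $D$, let $(p^*,q^*)$ be a closest pair in $M_K\times\mathfrak q_n$. Define

$$v=q^*-p^*,\qquad T_K=\langle\mathbf Y-p^*,v\rangle/\|v\|.$$

Convexity gives $\langle p-p^*,v\rangle\le0$ on $M_K$ and $\langle q-q^*,v\rangle\ge0$ on $\mathfrak q_n$. Therefore

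$$E_{P_\delta}T_K\le0\ \ (\delta\in K\cap\Theta_\delta),\qquad E_{P_q}T_K\ge\|v\|\ge\bar\rho\ \ (q\in\mathfrak q_n).\tag{C.2}$$

Put $\eta=\varepsilon_n+\ell_n$. By Lemma C.1, every $m\in M_K\cup\mathfrak q_n$ has $|m-w|_\infty\le C\eta$. Thus the summands $v_i(Y_i)/(w_i(Y_i)\|v\|)$ of $T_K$ are bounded by $C\eta/\bar\rho$.

Under $P_w$ they have mean zero and total variance one. The identity $\operatorname{Var}X=\min_aE(X-a)^2$ shows that their total variance under $P_m$ is $1+O(\eta)$. By the Berry–Esseen theorem, $T_K-E_{P_m}T_K$ is asymptotically standard normal, uniformly over these $K$ and $m$.

*The test.* For fixed $s$, let $\psi_s=1$ if $\hat D\subset D$ and $T_K>s$ for every cube $K$ meeting $\hat D$. Otherwise let $\psi_s=0$.

Fix $\delta$ and a cube $K$ containing it. If $\delta\in\hat D$ and $\psi_s=1$, then $\delta\in D$ and $T_K>s$. Lemma C.1 and (C.2) therefore give

$$\sup_\delta E_{P_\delta}\psi_s\le\Phi(-s)+o(1).$$

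Average $\psi_s$ over the shift, and multiply by $\min\{1,\alpha/\text{size}\}$. This gives a level-$\alpha$ test, and the multiplier is at least $\Psi_\alpha(s)-o(1)$.

*Parts (a) and (b).* Take $s=z_\alpha$. A fixed set of diameter $o(\ell_n)$ meets more than one cube only for an $o(1)$ fraction of shifts. Apply this to $D_q$.

If $D_q$ meets a single cube $K$, the test rejects on $\{\hat D\subset D_q,\ T_K>s\}$. This event has $P_q$-probability at least $\Phi(\bar\rho-s)-o(1)$. If $D_q$ is empty, the test rejects with probability tending to one. This proves (a).

For (b), apply the same argument to $D$, and use (A.3) to bound $Q(T_K\le s)$.

*Part (c).* Suppose $\bar\rho-\bar B\to t$. The case $t=-\infty$ is trivial. Otherwise fix $s<t$ and $\kappa>0$ with $s+2\kappa<t$. Then $\bar B+\kappa\le\bar\rho-s\le2\bar\rho$. By (A.3), (C.2) and Bernstein's inequality,

$$\sup_{Q\in\mathcal Q_n}Q(T_K\le s)\le\exp\Big\{-\frac{(\bar B+\kappa)^2}{2(1+C\eta)}\Big\}\le\exp\{-\bar B^2/2-\kappa\bar B+o(\bar B)\}.$$

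The last step uses $\eta\bar B\le C\eta\sqrt{\log n}\to0$.

The set $D$ meets at most $C(r_n/\ell_n)^d=Ce^{\bar B^2/2}$ cubes. A union bound gives $\inf_QE_Q\psi_s\to1$. Hence $\liminf\pi_n\ge\Psi_\alpha(s)$. Let $s\uparrow t$. ∎

### C.3 A Dependent Selection Mechanism

**Lemma C.3.** *For any decoy family, $\pi_n\le\Psi_\alpha(\max_jv_j-B)+o(1)$.*

*Proof.* Let $L_j=\prod_i(1+f_{ji})$ and $\bar L=N^{-1}\sum_jL_j$. Given all the $(U_i,V_i)$, draw an index $\hat\jmath$ that equals $j$ with probability $L_j/(N\bar L)$, and select the outcome vector $Y^{\hat\jmath}$. Its law $Q$ belongs to $\mathcal Q_n$. Every level-$\alpha$ test satisfies

$$E[\phi(Y^{\hat\jmath})\bar L]=\frac1N\sum_jE[\phi(Y^j)L_j]=\frac1N\sum_jE_{P_{\delta^j}}\phi\le\alpha.$$

Consequently, for every $x>0$,

$$\pi_n\le\alpha/x+\Pr(\bar L<x).\tag{C.3}$$

Suppose $\max_jv_j-B\to t$. We may assume $t<\infty$, so that $v_j\le2B$. It suffices to show that $\Pr(\bar L<x)\to0$ for every $x<\Phi(-t)$.

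Take any sequence of pairs $j\ne k$. Pass to a subsequence along which $v_j-B\to t_1$ and $v_k-B\to t_2$ in $[-\infty,t]$. Let $\tilde P$ be the law with density $L_jL_k/E[L_jL_k]$. The units remain independent under $\tilde P$, and the law of unit $i$ has density

$$\frac{(1+f_{ji})(1+f_{ki})}{1+Ef_{ji}f_{ki}}=1+O(\eta).$$

Using $Ef_{ji}=0$ and Definition A.1,

$$\sum_i\tilde Ef_{ji}=v_j^2+\sum_iEf_{ji}f_{ki}+O(\eta B^2)=v_j^2+o(B).$$

Under $\tilde P$, the sum $\sum_if_{ji}^2$ has mean $v_j^2+O(\eta B^2)$ and variance $O(\eta^2B^2)$. Expanding $\log(1+f)=f-f^2/2+O(\eta f^2)$ gives

$$\log L_j=v_j^2/2+Z_j+o_{\tilde P}(B),\qquad Z_j=\sum_i(f_{ji}-\tilde Ef_{ji}).$$

The same holds for $k$. Moreover, $\widetilde{\operatorname{Var}}\,Z_j=v_j^2+o(B^2)$ and $\widetilde{\operatorname{Cov}}(Z_j,Z_k)=o(B^2)$.

The event $\{L_j\le N/B\}$ can be written as

$$\frac{Z_j}{B}\le\frac{B^2-v_j^2}{2B}+o_{\tilde P}(1),$$

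and the deterministic term on the right tends to $-t_1$. If $t_1=-\infty$, Chebyshev's inequality shows that the event has probability tending to one. If $t_1$ is finite, $Z_j/B$ is asymptotically standard normal by Lindeberg's theorem. If $t_1$ and $t_2$ are both finite, the two limits are jointly normal and independent. In every case,

$$\tilde P(L_j\le N/B,\ L_k\le N/B)\to\Phi(-t_1)\Phi(-t_2).$$

Let $L_j'=L_j1\{L_j\le N/B\}$. The same calculation with $f_{ki}$ replaced by zero gives $EL_j'\to\Phi(-t_1)$. Also $E[L_jL_k]\le\exp(\sum_iEf_{ji}f_{ki})\to1$. Since the sequence of pairs was arbitrary,

$$\min_jEL_j'\ge\Phi(-t)-o(1),\qquad\max_{j\ne k}\operatorname{Cov}(L_j',L_k')\le o(1).$$

Finally, $E(L_j')^2\le N/B$, so $\operatorname{Var}(N^{-1}\sum_jL_j')\le1/B+o(1)\to0$. Because $\bar L\ge N^{-1}\sum_jL_j'$, Chebyshev's inequality gives $\Pr(\bar L<x)\to0$ for $x<\Phi(-t)$. Let $x\uparrow\Phi(-t)$ in (C.3). ∎

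### C.4 Proofs of the Main Results

*Proof of Theorem 3.1.* For the lower bound on $\pi_n^{\rm ind}$, use Lemma C.2(a) and (A.4) with $\ell_n=n^{-1/3}$. If $nr_n^4\to0$, use part (b) with

$$\ell_n=\max\{n^{-1/3},(r_nn^{-1/4})^{1/2}\},$$

which satisfies $\sqrt n\,\ell_n^2\to0$ and $r_n/\ell_n\to0$.

It remains to bound $\pi_n^{\rm ind}$ from above. We may assume $\rho_n\to\rho<\infty$. Let $(\delta^*,q^*)$ attain $\rho_n$. By (A.1), $|\delta^*-\delta_n|\le C(\rho_n/\sqrt n+\varepsilon_n)\to0$.

Under $P_{\delta^*}$, the variables $q_i^*(Y_i)/p_{\delta^*,i}(Y_i)-1$ are therefore independent, centered and uniformly $o(1)$. Their total variance tends to $\rho^2$. By Lindeberg's theorem and the expansion of the logarithm, $\Lambda=dP_{q^*}/dP_{\delta^*}$ satisfies $\log\Lambda\rightsquigarrow N(-\rho^2/2,\rho^2)$.

For a level-$\alpha$ test and any $x>0$,

$$E_{P_{q^*}}\phi\le x\alpha+E_{P_{\delta^*}}(\Lambda-x)_+=x\alpha+1-E_{P_{\delta^*}}\min(\Lambda,x).$$

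With $x=\exp(\rho z_\alpha-\rho^2/2)$, the right side tends to $\Phi(\rho-z_\alpha)$. ∎

*Proof of Theorem 3.2.* For (i), take $\ell_n=n^{-1/4}/b_n$. Then (A.4) gives $\rho_n(\ell_n)=\rho_n+o(1)$. Also $\bar B^2=b_n^2+2d\log b_n$, so $\bar B=b_n+o(1)$. Lemma C.2(c) and the uniform continuity of $\Psi_\alpha$ give the claim.

For (ii), use the models of Section B.1. Part (i) gives the lower bound. Lemma C.3 gives the matching upper bound, since $\max_jv_j-B=\rho_n-b_n+o(1)$. ∎

*Proof of Proposition 3.1.* Section B.2 gives $\rho_n=\sigma_n+o(1)$, so Theorem 3.1 yields the first formula. For the second, apply Lemma C.2(c) with $\ell_n=h/(\log n)^2$, and Lemma C.3 with the decoys of Section B.2. The two bounds agree up to $o(1)$. ∎

*Proof of Proposition 3.2.* Section B.3 gives $\rho_n\to\infty$, so $\pi_n^{\rm ind}\to1$ by Theorem 3.1. Its decoy family has $\max_jv_j-B\to-\infty$, so $\pi_n\to\alpha$ by Lemma C.3. The construction does not depend on $\alpha$. ∎

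*Proof of Corollary 3.1.* If (i) failed, then along a subsequence the test $1\{\theta_n\in CS_n\}$ would have some fixed level $\alpha'\in(0,1-\alpha)$ and a power guarantee of at least $1-\alpha$. This contradicts $\pi_n\to\alpha'$ at level $\alpha'$.

For (ii), let the level tend to zero slowly enough that tests $\phi_n$ of that level still satisfy $\inf_qE_{P_q}\phi_n\to1$. Then $1-\phi_n$ is the required test. ∎
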